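# A Single-Peak Theorem for Exponential Reward Weighting under Noisy Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Exponential reward weighting multiplies a logging policy by $\exp(\hat R/\lambda)$, where $\hat R$ is a noisy reward. Its performance is reported to trace an inverted U in the temperature $\lambda$, and this has been explained by the shape of an upper bound on suboptimality. We ask whether the performance itself has that shape. For catalogs with Gaussian rewards, logging scores and noise, with or without power-law popularity, we answer the question at every catalog size. The expected true reward has exactly one peak if the logging policy beats uniform recommendation, and is monotone otherwise. The proof rests on a new inequality for the finite random energy model. The reciprocal of the probability that two draws from a Gaussian softmax differ is convex in the scale of the logits. We also show that the best temperature rises with the noise and falls with the catalog size. For Gaussian logits we find the location and height of the peak in large catalogs, and a tuning rule that needs neither the noise level nor the coverage. For an arbitrary fixed catalog, the curve can have any number of peaks.

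## 1 Introduction

Exponential reward-weighted fine-tuning (Exp-RSFT) trains a recommender on logged interactions with weights $\exp(\hat R/\lambda)$. Chidambaram et al. (2026) bound its suboptimality by

$$\lambda\log(1/p^\star)+R_{\max}\big(e^{2\epsilon/\lambda}-1\big),$$

where $p^\star$ is the logging probability of the best item, rewards lie in $[0,R_{\max}]$, and $\epsilon$ measures the noise. They read the interior minimum of this bound as predicting an inverted U, and they observe one in temperature sweeps.

The shape matters in practice, because a single peak is what makes local tuning of $\lambda$ reliable. Three obstacles stand between the bound and a statement about the curve.

- **The bound does not determine the shape.** The same paper also proves the monotone bound $\lambda\log(1/p^\star)+2\epsilon$. If $p^\star\le 1/e$, this is the smaller bound for $\lambda\le R_{\max}$, and both are vacuous for larger $\lambda$.
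- **The effect requires a finite catalog.** If identically distributed noise is averaged before the policy is normalized, it multiplies all weights by one constant and cancels. An analysis must keep the random normalizer.
- **Two effects compete.** Past a certain point, lowering $\lambda$ makes the ranking worse while concentrating the policy on the top of that ranking. These effects could trade places many times.

We determine the shape exactly in a Gaussian model.

- **A convexity inequality.** For a softmax of $N$ independent Gaussian logits of scale $r$, let $\varphi_N(r)$ be the probability that two draws differ. We prove that $1/\varphi_N$ is convex for every $N\ge2$.
- **A criterion for the inverted U.** The curve has one interior peak exactly when the logging policy is better than uniform. Otherwise lowering the temperature always helps, however large the noise.
- **The location and height of the peak.** For Gaussian logits, the best temperature is asymptotic to $\mathrm{sd}(\hat R)/\sqrt{2\log N}$. The loss from over-optimizing has a sharp bound that does not depend on $N$.

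## 2 Related Literature

**Over-optimization curves.** Gao et al. (2023) measure the rise and fall of true reward under optimization of a proxy. They note that selecting on a proxy with independent Gaussian error should give a monotone curve. Kwa et al. (2024) show that heavy-tailed errors can defeat KL regularization. Halder and Pehlevan (2025) locate an optimal temperature for a misspecified quadratic reward through a high-temperature expansion. Aouad et al. (2026) derive scaling laws for independent Gaussian rewards and a base policy that is blind to them. In our model the errors are Gaussian, and the peak comes from the information in the logging policy.

**Single-peak statements.** Khalaf et al. (2025, Theorem 1) state that any bounded nonnegative reward has at most one extremum along a totally positive family of policies. Such a statement needs a shape condition on the reward. Tilting $\mathcal N(0,1)$ by $e^{tx}$ gives $\mathcal N(t,1)$, under which $1+\sin x$ has the oscillating mean $1+e^{-1/2}\sin t$. In a noisy catalog, true reward is an irregular function of observed reward, so that route is unavailable. Wang et al. (2026) tune the exponent of the reference policy together with reward weights. Theorem 4.5 gives a global guarantee for that kind of tuning in the Gaussian model.

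**Random energy models and convex geometry.** A softmax of independent Gaussians is the random energy model of Derrida (1981), which freezes at scale $\sqrt{2\log N}$ as $N\to\infty$. Chu and Raginsky (2025) give finite-$N$ bounds using Gaussian integration by parts and the monotonicity of $\varphi_N$. We need control of its second derivative. For $N=2$, our inequality follows from the theorem of Busemann (1949) in the functional form of Ball (1988). We know of no earlier version for $N\ge3$.

Two ingredients have close antecedents. The integral (A2) is the tie density of Perloff and Salop (1985). The sign of the third cumulant in Lemma A.2 is a one-variable relative of the GHS inequality (Ellis et al. 1976).

## 3 Background

### 3.1 Problem Setting

Fix a context with $N\ge2$ candidate items. Item $a$ has true reward $R^*_a$ and one observed reward $\hat R_a=R^*_a+\xi_a$. The logging policy is $\pi_\beta$, and a policy $\pi$ has value $V^\pi=\sum_a\pi(a)R_a^*$.

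### 3.2 The Temperature Curve

We study the policy analyzed by Chidambaram et al. (2026) and its expected value:

$$\pi_\lambda(a)\propto\pi_\beta(a)\exp(\hat R_a/\lambda),\qquad \mathcal V(\lambda)=\mathbb E\,V^{\pi_\lambda}.$$

As $\lambda\to\infty$ the policy returns to $\pi_\beta$. As $\lambda\to0$ it picks the largest observed reward. We call $\mathcal V$ an *inverted U* if, for some $\lambda^\star\in(0,\infty)$, it strictly increases on $(0,\lambda^\star)$ and strictly decreases on $(\lambda^\star,\infty)$.

## 4 Theoretical Analysis

A temperature sweep averages over many contexts. We model this by letting each context draw its own rewards and logging scores.

**Assumption 4.1 (Gaussian Catalog).** *The logging policy is $\pi_\beta(a)\propto\exp(h_a+B_a)$. The following three families are mutually independent, and each is i.i.d. over items.*

1. *The pair $(h_a,R_a^*)$ is centered Gaussian, with variances $\eta^2,\gamma^2>0$ and covariance $\kappa$.*
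2. *The noise $\xi_a$ is $\mathcal N(0,\sigma^2)$, with $\sigma>0$.*
3. *Either $B_a\equiv0$, or $B_a$ is exponential with rate $\alpha>0$.*

In the exponential case, $e^{B_a}$ is a power-law popularity factor. We write $v=\gamma^2+\sigma^2$ for the variance of an observed reward.

Let $Z_1,\dots,Z_N$ be independent standard Gaussians, independent of $B$. For $r\ge0$ define

$$p_a=\frac{e^{B_a+rZ_a}}{\sum_b e^{B_b+rZ_b}},\qquad \varphi_N(r)=1-\mathbb E\sum_a p_a^2,\qquad \psi_N=\frac1{\varphi_N}.$$

Put $t=1/\lambda$. The Gaussian part $h_a+t\hat R_a$ of the logit has covariance $c$ with $R_a^*$ and standard deviation $r$, where

$$c(t)=\kappa+\gamma^2t,\qquad r(t)^2=\eta^2+2\kappa t+vt^2 .$$

Writing this part as $rZ_a$, we have $\mathbb E[R^*_a\mid Z,B]=(c/r)Z_a$. Gaussian integration by parts gives $\mathbb E\sum_ap_aZ_a=r\varphi_N(r)$, so

$$\mathcal V(1/t)=\frac{c(t)}{\psi_N(r(t))}.\tag{1}$$

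The logging policy therefore has expected value $\kappa\varphi_N(\eta)$, while the uniform policy has expected value zero. So $\kappa>0$ means exactly that logging beats uniform recommendation. Our main technical result controls the denominator of (1).

**Theorem 4.2 (Reciprocal Convexity).** *For every $N\ge2$ and $r>0$,*

$$\psi_N'(r)>0\qquad\text{and}\qquad\psi_N''(r)\ge0 .$$

*Moreover, $M_N(r)=r\psi_N'(r)/\psi_N(r)$ lies in $(0,1)$, strictly increases in $r$, and strictly decreases in $N$.*

The proof writes $r^2\psi_N''/\psi_N$ as a sum of two terms. One involves only the gap between two competing items, and is nonnegative by Ball's theorem. The other accounts for the remaining $N-2$ items, and is nonnegative because of the skew of the Gumbel law underlying the softmax.

**Theorem 4.3 (Shape of the Temperature Curve).** *Under Assumption 4.1, for every $N\ge2$, the curve $\mathcal V$ is an inverted U if $\kappa>0$. If $\kappa\le0$, it is strictly decreasing in $\lambda$.*

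Noise alone therefore does not produce the inverted U in this model. Low temperatures hurt because they discard what the logging policy knows. The convexity in Theorem 4.2 is also necessary for this conclusion. If it failed at one point, some Gaussian catalog would have a valley (Remark A.3).

**Theorem 4.4 (Location and Height of the Peak).** *Under Assumption 4.1, let $\kappa>0$ and $\Gamma=\kappa\sigma^2/v$.*

1. *The optimal temperature $\lambda^\star$ strictly increases in $\sigma$ and strictly decreases in $N$.*
2. *For every $N$, $\ 0<\mathcal V(\lambda^\star)-\mathcal V(0^+)\le\Gamma$.*
3. *Let $B\equiv0$ and $L=\sqrt{2\log N}$. As $N\to\infty$ with the other parameters fixed,*
$$\lambda^\star\sim\frac{\sqrt v}{L},\qquad \mathcal V(\lambda^\star)-\mathcal V(0^+)\to\Gamma .$$
*The temperature $\hat\lambda=\sqrt v/(L+\sqrt L)$ satisfies $\mathcal V(\lambda^\star)-\mathcal V(\hat\lambda)=O(L^{-1/2}\log L)$.*

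To first order, the peak sits at Derrida's freezing point. The optimizer of the bound of Chidambaram et al. depends on the unknown noise level and coverage. In contrast, $\hat\lambda$ uses only the number of items and the variance of their observed rewards.

Ranking by $\pi_\lambda$ has a different optimum from sampling. Suppose $B\equiv0$ and $0<\kappa<\gamma\eta$. Any position-weighted sum of true rewards along the ranking then has expectation proportional to $c/r$. By (A7) below, $c/r$ peaks at $\lambda_0=\kappa\sigma^2/(\gamma^2\eta^2-\kappa^2)$, which recovers the selection index of Hazel (1943). Equation (A8) shows that $\lambda^\star<\lambda_0$ for every $N$.

The convexity also covers several feedback signals, a tunable coefficient on $h_a$, and noise correlated with the logging scores.

**Theorem 4.5 (Several Signals).** *Let $(x_a,R_a^*)\in\mathbb R^d\times\mathbb R$ be i.i.d. centered Gaussian vectors with any covariance, independent of $B$. Let $\pi_\theta(a)\propto\exp(B_a+\theta^\top x_a)$. Then $\{\theta:\mathbb EV^{\pi_\theta}\ge\omega\}$ is convex for every $\omega>0$. On any convex parameter set, every local maximum of $\mathbb EV^{\pi_\theta}$ with positive value is global.*

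Finally, some assumption on the catalog is needed. The sub-Gaussian noise condition of Chidambaram et al. does not imply a single peak, even after averaging over the noise.

**Theorem 4.6 (Arbitrary Curves for Fixed Catalogs).** *Fix $\sigma,\varepsilon>0$ and $\mu_1,\dots,\mu_J\in[0,1]$. There are a finite catalog with deterministic rewards in $[0,1]$, a full-support logging policy, and temperatures $\lambda_1>\dots>\lambda_J$ such that, under i.i.d. $\mathcal N(0,\sigma^2)$ noise, $|\mathcal V(\lambda_j)-\mu_j|\le\varepsilon$ for all $j$.*

## 5 Conclusions and Limitations

For Gaussian catalogs of every size, exponential reward weighting has an inverted-U curve exactly when the logging policy is better than uniform. The uniqueness of the peak comes from a convexity property of the finite random energy model.

The results concern the exact tilted policy, so they exclude the sampling and approximation errors of training. They do not cover correlated items, such as trajectories with shared prefixes, or mixtures of contexts with different parameters. The guarantee for $\hat\lambda$ is asymptotic and its rate is slow. We ran no experiments, and we do not claim that this mechanism is the only one behind the published sweeps.

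## A Proofs

We use the following known facts.

- **Prékopa (1973).** Marginals and convolutions of log-concave functions are log-concave.
- **Ball (1988).** If $\Omega:\mathbb R^2\to[0,\infty)$ is even and log-concave with $0<\int\Omega<\infty$, then $\theta\mapsto\big(\int_0^\infty\Omega(x\theta)\,dx\big)^{-1}$ is a norm.
- **Log-concave moments.** A log-concave density on $\mathbb R$ has exponentially decaying tails. If its variance is at most one, its third and fourth central moments are bounded by absolute constants.
- **Gaussian maxima (see Cramér 1946).** The mean $e_N=\mathbb E\max_aZ_a$ satisfies $0<e_N\le L$ and $L-e_N=O(L^{-1}\log L)$, where $L=\sqrt{2\log N}$.

We drop the subscript $N$ from $\varphi,\psi,M$ when it is fixed.

### A.1 Proof of Theorem 4.2

**Theorem 4.2** (Reciprocal Convexity; restated). *For $r>0$, $\psi'>0$ and $\psi''\ge0$. The function $M=r\psi'/\psi$ lies in $(0,1)$, strictly increases in $r$, and strictly decreases in $N$.*

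Let $G$ have the Gumbel distribution function $F_0(x)=\exp(-e^{-x})$, independently of $(B_1,Z_1)$. Let $g$ be the density of $U=G+B_1$.

**Lemma A.1.** *The density $g$ is positive, smooth and log-concave, and $(\log g)'''>0$.*

*Proof.* If $B\equiv0$, then $\log g=-x-e^{-x}$ and the claim is immediate. Otherwise $g$ is log-concave by Prékopa's theorem, and

$$g(x)=\alpha e^{-\alpha x}K(x),\qquad K(x)=\int_{-\infty}^xe^{j(z)}dz,\qquad j(z)=(\alpha-1)z-e^{-z}.$$

Put $\rho=K'/K>0$ and $\delta=\rho-j'$. Then $(\log g)''=\rho'=-\rho\delta$, so $\delta\ge0$. Set

$$w=\rho''/\rho=\delta^2-\delta'=\delta^2+\rho\delta+j''.$$

Differentiating the last expression and substituting $\delta'=\delta^2-w$ gives

$$w'=2\delta^3+e^{-x}-(2\delta+\rho)w.$$

Thus $w'>0$ wherever $w\le0$. If $w(x_0)\le0$, it follows that $w<0$ on $(-\infty,x_0)$. Then $\rho$ is concave on that half-line, and so is bounded above there by an affine function. This contradicts $\rho\ge j'=\alpha-1+e^{-x}$. Hence $(\log g)'''=\rho w>0$. ∎

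For $r>0$, let $f$ and $F$ be the density and distribution function of $X=U+rZ_1$, and let $\ell=\log f$. These functions are smooth in $(r,y)$, and primes on them denote derivatives in $y$. Let $k_i(y)$ be the $i$th cumulant of $U/r$ given $X=y$. Since $Z_1=(y-U)/r$, the cumulants $k_2,k_4$ are also those of $Z_1$ given $X=y$.

**Lemma A.2.** *Let $m=-r^2\ell''$. Then*

$$m=1-k_2\in(0,1),\qquad r^3\ell'''=k_3>0,\qquad r^4\ell''''=k_4,$$

*and $k_3,k_4$ are bounded by absolute constants.*

*Proof.* Up to an additive term depending only on $r$,

$$\ell(y)=-\frac{y^2}{2r^2}+\log\int g(x)\,e^{-x^2/(2r^2)}e^{xy/r^2}dx .$$

Differentiating this cumulant generating function gives the three identities. Since $f$ is log-concave, $m\ge0$, so $0<k_2\le1$. The conditional law is log-concave, which bounds $k_3$ and $k_4$.

It remains to show $k_3>0$. Condition on $X=y$, let $Y$ be $U/r$ minus its mean, and write the density of $Y$ as $e^q$. By Lemma A.1, $q'$ is strictly convex. The polynomial

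$$P(x)=x^2-(k_3/k_2)x-k_2$$

has two distinct real roots and satisfies $\mathbb EP(Y)=\mathbb E[YP(Y)]=0$. Let $\Lambda$ be the affine function that agrees with $q'$ at these roots. Then $q'-\Lambda$ has the same sign as $P$, so

$$0<\mathbb E[P(Y)(q'-\Lambda)(Y)]=\mathbb E[P(Y)q'(Y)]=-\mathbb EP'(Y)=k_3/k_2 .$$

The integration by parts is valid because $e^q$ is monotone and decays exponentially in each tail. Hence $m$ is strictly decreasing in $y$. Being nonnegative, it is positive. ∎

*Proof of Theorem 4.2.* Put $n=N-2$.

**Step 1 (a one-dimensional integral).** Write $x_a=B_a+rZ_a$. The substitution $z=e^{-y}$ gives

$$\int F_0'(y-x_1)F_0'(y-x_2)\prod_{a\ge3}F_0(y-x_a)\,dy=e^{x_1+x_2}\int_0^\infty z\,e^{-z\sum_ae^{x_a}}dz=p_1p_2.\tag{A1}$$

By symmetry $\varphi=N(N-1)\mathbb E[p_1p_2]$. Taking expectations in (A1) yields

$$\frac{\varphi(r)}{N(N-1)}=\int f^2F^n\,dy=\int_0^1f(F^{-1}(u))\,u^n\,du.\tag{A2}$$

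Let $\nu$ be the probability measure proportional to $f^2F^n\,dy$, and write $\langle\cdot\rangle$ for expectation under $\nu$.

**Step 2 (differentiation at a fixed quantile).** The heat equation gives $\partial_rF=rf'$ and $\partial_r\ell=r(\ell''+\ell'^2)$. Differentiation in $r$ at fixed $u=F(y)$ is therefore the operator $D=\partial_r-r\ell'\partial_y$. We compute

$$D\ell=r\ell'',\qquad D(\ell'')=r\big(\ell''''+2\ell''^2+\ell'\ell'''\big).$$

In terms of $m$, these read

$$rDf=-mf,\qquad rDm=2m-2m^2-r^4(\ell''''+\ell'\ell''').$$

As Gaussian convolutions, $f$ and $f'=f\ell'$ are bounded in $y$, locally uniformly in $r$. By Lemma A.2 the same holds for $Df$ and $D^2f$. We may therefore differentiate the last integral in (A2) twice, which gives

$$M=\langle m\rangle,\qquad rM'=\langle rDm\rangle-\operatorname{Var}_\nu(m).\tag{A3}$$

In particular $0<M<1$ and $\psi'>0$.

**Step 3 (integration by parts).** The function $\ell'''f^2F^n$ vanishes at $\pm\infty$, and each term of its derivative is integrable. Hence

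$$\langle\ell''''\rangle+2\langle\ell'\ell'''\rangle+n\langle\ell'''f/F\rangle=0,$$

where the last term is absent if $n=0$. Define

$$\mathcal E=\tfrac12nr^4\langle\ell'''f/F\rangle .$$

By Lemma A.2, $\mathcal E\ge0$. Eliminating $\langle\ell'\ell'''\rangle$ from (A3) gives

$$rM'=2M(1-M)-3\operatorname{Var}_\nu(m)-\tfrac12\langle k_4\rangle+\mathcal E.\tag{A4}$$

**Step 4 (the gap between two items).** Reweight the law of $(Z,B)$ by $p_1p_2/\mathbb E[p_1p_2]$. By (A1), the reweighted pair $(Z_1,Z_2)$ can be generated in two stages. First draw $y\sim\nu$. Then take two independent draws from the original law of $Z_1$ given $X=y$.

Let $S=(Z_1-Z_2)/\sqrt2$, with second and fourth moments $s_2,s_4$ under the reweighted law. Given $y$, it has mean zero, variance $k_2$ and fourth cumulant $k_4/2$. Therefore

$$s_2=\langle k_2\rangle=1-M,\qquad s_4=\tfrac12\langle k_4\rangle+3\langle k_2^2\rangle=\tfrac12\langle k_4\rangle+3s_2^2+3\operatorname{Var}_\nu(m).$$

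The variance and fourth-cumulant terms appear here in the same combination as in (A4). Substituting, and using $M(1-M)=s_2-s_2^2$, we obtain

$$\frac{r^2\psi''}{\psi}=rM'-M(1-M)=\big(s_2+2s_2^2-s_4\big)+\mathcal E.\tag{A5}$$

**Step 5 (Ball's theorem).** Under the reweighted law, $S$ has density proportional to $e^{-x^2/2}\chi(x)$, where $\chi(x)=\mathbb E[p_1p_2\mid S=x]$ is computed under the original law. The function $\chi$ is positive, and it is even by symmetry.

The function $\log(p_1p_2)=x_1+x_2-2\log\sum_ae^{x_a}$ is concave in $(Z,B)$. The variables integrated out are $(Z_1+Z_2)/\sqrt2$, $Z_3,\dots,Z_N$, and $B$ if it is random. They are independent of $S$ and have a log-concave joint density. Prékopa's theorem shows that $\chi$ is log-concave. It tends to zero at infinity by dominated convergence, so it is integrable.

Apply Ball's theorem to $\Omega(x,z)=\chi(x)e^{-z^2/2}$ along the line $\theta=(1,b)$. It shows that $1/I$ is convex, where

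$$I(b)=\int_0^\infty\chi(x)e^{-b^2x^2/2}\,dx .$$

Equivalently, $I''/I\le2(I'/I)^2$. At $b=1$ we have $I'/I=-s_2$ and $I''/I=s_4-s_2$. Thus $s_4\le s_2+2s_2^2$, and both terms on the right of (A5) are nonnegative. This proves $\psi''\ge0$ and $rM'\ge M(1-M)>0$.

**Step 6 (catalog size).** Passing from $N$ to $N+1$ reweights $\nu$ by $F$ and leaves $m$ unchanged. Since $F$ strictly increases and $m$ strictly decreases,

$$M_{N+1}=\frac{\langle mF\rangle}{\langle F\rangle}<\langle m\rangle=M_N.\qquad∎$$

### A.2 Proof of Theorem 4.3

**Theorem 4.3** (Shape of the Temperature Curve; restated). *The curve $\mathcal V$ is an inverted U if $\kappa>0$, and is strictly decreasing if $\kappa\le0$.*

*Proof.* Put $W(t)=\mathcal V(1/t)$ and $\Psi(t)=\psi(r(t))$, so that $W=c/\Psi$. This formula extends to $t=0$. Since $\kappa^2\le\eta^2\gamma^2<\eta^2v$, we have $r>0$ and $r''=(\eta^2v-\kappa^2)/r^3>0$. Theorem 4.2 then gives $\Psi''=\psi''r'^2+\psi'r''>0$.

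**Step 1 (sign of the derivative).** The derivative $W'$ has the sign of

$$Q(t)=\Psi W'=\gamma^2-M(r)\,\frac{c\,(\kappa+vt)}{r^2}.\tag{A6}$$

Direct expansion gives

$$r^3(c/r)'=\gamma^2r^2-c\,(\kappa+vt)=\gamma^2\eta^2-\kappa^2-\kappa\sigma^2t.\tag{A7}$$

Hence

$$Q(t)=(1-M)\gamma^2+M\,\frac{\gamma^2\eta^2-\kappa^2-\kappa\sigma^2t}{r^2}.\tag{A8}$$

If $\kappa\le0$, then $Q>0$ for all $t\ge0$, which proves that case. From now on let $\kappa>0$. Equation (A8) still gives $W'(0)>0$.

**Step 2 (at most one turn).** We have $\Psi^2W'=\gamma^2\Psi-c\Psi'$, whose derivative is $-c\Psi''<0$. So $W'$ has at most one zero, at which it changes from positive to negative.

**Step 3 (at least one turn).** Let $\vartheta=\min(1,\alpha/2)$, or $\vartheta=1$ if $B\equiv0$. For $b\ne a$,

$$p_a\le\min\{1,e^{B_a-r(Z_b-Z_a)}\}\le e^{\vartheta B_a-\vartheta r(Z_b-Z_a)}.$$

Since $\mathbb Ee^{\vartheta B_a}\le2$ and $Z_b-Z_a$ has a bounded density, for fixed $N$ we get

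$$0\le e_N-r\varphi(r)=\mathbb E\sum_ap_a\big(\max_bZ_b-Z_a\big)\le2\sum_{a\ne b}\mathbb E\big[(Z_b-Z_a)_+e^{-\vartheta r(Z_b-Z_a)}\big]=O(r^{-2}).$$

Put $A=\gamma^2/\sqrt v$, $\Gamma=\kappa\sigma^2/v$ and $\Delta=\eta^2-\kappa^2/v>0$. Then $r^2-\Delta=(\kappa+vt)^2/v$, so

$$W=\big(\Gamma+A\sqrt{r^2-\Delta}\big)\varphi(r).\tag{A9}$$

As $t\to\infty$, this equals $Ae_N+\Gamma e_N/r+O(r^{-2})$. Thus $W$ approaches its limit $\mathcal V(0^+)=Ae_N$ from above, and cannot be increasing throughout. With Steps 1 and 2, this proves the claim. ∎

**Remark A.3 (convexity is necessary).** Suppose $\psi''(r_0)<0$, and put $b=\psi(r_0)/\psi'(r_0)-r_0$, which is positive because $M<1$. Then $(b+r)/\psi(r)$ has a strict local minimum at $r_0$. Take $\gamma=1$ and $\kappa=\eta=b\sqrt v/\sigma^2$, and let $\sigma\to\infty$. Then $\Gamma/A=b$ and $\eta,\Delta\to0$. By (A9), $W/A$, viewed as a function of $r$, converges to $(b+r)/\psi(r)$ uniformly near $r_0$. So $W$ would have a valley for large $\sigma$.

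### A.3 Proof of Theorem 4.4

**Theorem 4.4** (Location and Height of the Peak; restated). *For $\kappa>0$, $\lambda^\star$ strictly increases in $\sigma$ and strictly decreases in $N$, and $\mathcal V(\lambda^\star)-\mathcal V(0^+)\in(0,\Gamma]$. If $B\equiv0$, this difference tends to $\Gamma$, $\lambda^\star\sim\sqrt v/L$, and $\hat\lambda$ loses $O(L^{-1/2}\log L)$.*

*Proof.* Let $t^\star=1/\lambda^\star$. The function $Q$ is positive before $t^\star$ and negative after it.

**Step 1 (monotonicity).** Increasing $N$ lowers $M$. By (A6) this raises $Q$ at every $t$, and so raises $t^\star$.

Increasing $\sigma$ raises $v$ and leaves $c$ unchanged. At fixed $t>0$ it raises $r$, and hence $M(r)$. It also raises $(\kappa+vt)/r^2$, whose derivative in $v$ is $t(\eta^2+\kappa t)/r^4>0$. It therefore lowers $Q$ and $t^\star$.

**Step 2 (upper bound).** We have $\varphi\le1$ and $r\varphi\le e_N\le L$. So (A9) gives, for all $t\ge0$,

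$$W(t)-Ae_N\le\Gamma\min\{1,L/r\}-A\,(e_N-r)_+ .\tag{A10}$$

Together with Theorem 4.3, this proves part 2.

**Step 3 (lower bound).** Let $B\equiv0$ and $\Phi(r)=\mathbb E\log\sum_ae^{rZ_a}$. This function is convex, with $\Phi'(r)=r\varphi(r)$ and $\Phi(r)\ge re_N$. Jensen's inequality gives $\Phi(L)\le\log N+L^2/2=L^2$. For $r>L$, it follows that

$$r\varphi(r)\ge\frac{\Phi(r)-\Phi(L)}{r-L}\ge e_N-\frac{L(L-e_N)}{r-L}.$$

At $\hat t=1/\hat\lambda$ we have $r=L+\sqrt L+O(1)$. Hence $r\varphi=e_N-O(L^{-1/2}\log L)$ and $\varphi=1-O(L^{-1/2})$. Also $\sqrt{r^2-\Delta}=r-O(1/L)$. Substituting into (A9) gives

$$W(\hat t)-Ae_N=\Gamma-O(L^{-1/2}\log L).$$

With part 2, this proves the limit of the height and the guarantee for $\hat\lambda$.

**Step 4 (location).** At $t^\star$, the left side of (A10) tends to $\Gamma$. This forces $\min\{1,L/r(t^\star)\}\to1$ and $(e_N-r(t^\star))_+\to0$. Since $e_N\sim L$, we get $r(t^\star)\sim L$, and hence $t^\star\sim L/\sqrt v$. ∎

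### A.4 Proof of Theorem 4.5

**Theorem 4.5** (Several Signals; restated). *Superlevel sets of $\mathbb EV^{\pi_\theta}$ at positive levels are convex. Local maxima with positive value on a convex set are global.*

*Proof.* Let $c(\theta)=\operatorname{Cov}(R_a^*,\theta^\top x_a)$, which is linear, and $r(\theta)=\operatorname{sd}(\theta^\top x_a)$, which is convex. The derivation of (1) gives $\mathbb EV^{\pi_\theta}=c(\theta)/\psi(r(\theta))$, both sides being zero when $r(\theta)=0$.

By Theorem 4.2 and continuity, $\psi$ is convex and increasing on $[0,\infty)$. So $C_\omega(\theta)=c(\theta)-\omega\psi(r(\theta))$ is concave for $\omega>0$, and the superlevel set $\{C_\omega\ge0\}$ is convex.

Suppose $\theta_0$ has value $\omega>0$ and $\theta_1$ has a larger value. Then $C_\omega(\theta_0)=0<C_\omega(\theta_1)$, so $C_\omega>0$ on the segment $(\theta_0,\theta_1]$. Hence $\theta_0$ is not a local maximum. ∎

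### A.5 Proof of Theorem 4.6

**Theorem 4.6** (Arbitrary Curves for Fixed Catalogs; restated). *Under i.i.d. Gaussian noise, some fixed catalog has a curve that passes within $\varepsilon$ of $\mu_1,\dots,\mu_J$ in order.*

*Proof.* **Step 1 (rewards).** Use $J$ blocks of items, and give every item in block $j$ the true reward $\mu_j$. Gaussian noise is unbounded above. We can therefore choose the block sizes successively so that, with probability at least $1-\varepsilon/2$, the largest observed reward in blocks $1,\dots,j$ belongs to block $j$.

**Step 2 (logging policy).** For $H>1$, give each item in block $i$ logging probability proportional to $\exp(-H^{2i-1})$, and set $\lambda_j=H^{-2j}$. An item $a$ in block $i$ then has

$$\pi_{\lambda_j}(a)\propto\exp\!\Big(H^{2j}\big(\hat R_a-H^{2(i-j)-1}\big)\Big).$$

As $H\to\infty$, the subtracted term tends to zero for $i\le j$ and to infinity for $i>j$. Almost surely, $\pi_{\lambda_j}$ therefore converges to the point mass on the largest observed reward in blocks $1,\dots,j$. By dominated convergence, $\mathcal V(\lambda_j)$ tends to a number within $\varepsilon/2$ of $\mu_j$. A sufficiently large $H$ works for all $j$ at once. ∎
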